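\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{Spectral Learning of Classical and Quantum Processes\\ Without Spectral Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for spectral learning of hidden Markov models, predictive state representations and finitely correlated quantum states depend on a least singular value, which can be arbitrarily small. We remove this dependence for all time-homogeneous processes of finite rank. With geometric weights on the Hankel matrix and a new rule for choosing the rank, the usual spectral algorithm learns every process of rank at most $k$, to error $\epsilon$ over $t$ steps, from $(kqt)^{O(k)}/\epsilon^2$ runs of fewer than $4k$ steps. Here $q$ is the alphabet size. The algorithm performs one singular value decomposition and returns operators of dimension at most $k$. The error is measured in total variation for classical processes and in trace norm for quantum states. For quantum processes with memory, the bound covers all adaptive coherent experiments, although the data come from single-qubit preparations and measurements. The exponent is optimal up to a constant factor. In particular, tomography of $t$ steps of a process with a hidden $D$-dimensional environment has worst-case cost $t^{\Theta(D^2)}/\epsilon^2$, for large $t$, small $\epsilon$ and a visible system of dimension $D^2$.
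\end{abstract}

\section{Introduction}

Many models of sequential data compute the probability of a sequence as a product of small matrices. Examples are Hidden Markov Models (HMMs), Observable Operator Models~\cite{jaeger} and Predictive State Representations (PSRs)~\cite{psr}. The same structure describes finitely correlated states of a spin chain~\cite{fnw} and quantum devices that interact repeatedly with a hidden environment~\cite{kw,pollock}. The smallest possible matrix size is the \emph{rank} of the process. Spectral algorithms estimate the matrices from the statistics of short sequences, using a Singular Value Decomposition (SVD) and a regression. Hsu, Kakade and Zhang~\cite{hkz} proved a finite-sample bound for full-rank HMMs. Siddiqi, Boots and Gordon~\cite{sbg} extended it to Reduced-Rank HMMs (RR-HMMs), replacing the number of states by the rank. They left open bounds for general PSRs and for approximately low-rank systems.

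The rank is not the only parameter in these bounds. They also grow with the inverse of a least singular value, and so give no uniform guarantee even for two-state HMMs. Guarantees for reconstructing mixed quantum states from their marginals, and for learning quantum processes with memory, have similar invertibility assumptions~\cite{baumgratz,fanizza,lumbreras}. One would like to discard the small singular values, but there are two obstacles. A direction that is almost invisible in short runs may dominate long ones. Moreover, deleting a direction may make the learned operators unstable, so that their error grows exponentially with time. Truncation is known to be capable of producing large errors~\cite{krs}.

We overcome both obstacles. First, we prove that a discrepancy between two processes of rank $k$ grows by at most a polynomial of degree $2k-1$ in the horizon (Theorem~\ref{thm:extra}). Second, we identify thresholds at which the SVD can safely be cut. For a suitable polynomial $K$, it suffices that for every $j$, fewer than $j$ singular values lie within a factor $K^j$ of the threshold. Such a threshold always exists within a factor $K^{O(k)}$ of the noise level. This gives our main result (Theorem~\ref{thm:main}): the spectral algorithm learns \emph{every} process of rank $k$, classical or quantum, at the parametric rate and in polynomial time for fixed $k$. No observability, reachability or mixing condition is needed.

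A cost exponential in the rank is unavoidable. Theorem~\ref{thm:lower} gives a matching exponent, up to a constant factor, against learners with unlimited computation, quantum memory and runs of any length. Proofs are in the appendices.

\section{Finite-Rank Processes}\label{sec:model}

Let $\Sigma$ be an alphabet of $q\ge2$ letters. A \emph{series} is a function $f:\Sigma^*\to\R$, and $f_\ell$ is its restriction to words of length $\ell$. The \emph{rank} of $f$ is the rank of the infinite Hankel matrix $[f(uv)]_{v,u}$. By the theorem of Carlyle, Paz and Fliess~\cite{cp,fliess}, a series of rank $m$ has a \emph{minimal realization}
\begin{equation}\label{eq:real}
f(w)=\alpha B_w\beta,\qquad B_{\sigma_1\cdots\sigma_\ell}=B_{\sigma_\ell}\cdots B_{\sigma_1},\qquad B_\sigma\in\R^{m\times m},
\end{equation}
in which both the columns $B_w\beta$ and the rows $\alpha B_w$ span $m$ dimensions. Conversely, every series of the form \eqref{eq:real} has rank at most $m$. The same matrices are used at each step, so time-homogeneity is part of this notion of rank.

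To measure error, we put a norm on the space $F_\ell$ of real functions on $\Sigma^\ell$, with the absolute value on $F_0=\R$. A \emph{test} of length $\ell$ is a linear functional of norm at most $1$ on $F_\ell$. We write it as a combination of words, $\tau=\sum_w\tau_w w$, and put $g(\tau)=\sum_w\tau_wg(w)$. Concatenation of words extends bilinearly to such combinations. Let $(g\otimes h)(uv)=g(u)h(v)$. We assume the following throughout. It restricts only the choice of norms.

\begin{condition}\label{con:norm}
(a) $\|g\otimes h\|\le\|g\|\|h\|$ for $g\in F_\ell$ and $h\in F_{\ell'}$. (b) The concatenation of two tests is a test. (c) Each letter is a test, and its indicator function has norm at most $1$.
\end{condition}

A series is \emph{bounded} if $\sup_\ell\|f_\ell\|<\infty$. A \emph{run} with setting $w$ restarts the process, lasts $|w|$ steps, and returns an independent random number in $[-1,1]$ with mean $f(w)$.

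\subsection{Classical and Quantum Examples}

In each example below $\|f_\ell\|\le1$, and Condition~\ref{con:norm} holds (Lemma~\ref{lem:examples}).

\paragraph{HMMs, RR-HMMs and PSRs.} Letters are action--observation pairs, and $f(w)$ is the probability of the observations in $w$ when its actions are taken. The norm $\|g\|$ is the maximum, over deterministic history-dependent policies, of $\sum_w|g(w)|$, where $w$ ranges over the words consistent with the policy. With one action this is the $L_1$ norm. A run takes the actions of $w$ and reports whether the observations matched. An HMM whose transition matrix has rank $k$, started in the range of that matrix, has rank at most $k$~\cite{sbg}.

\paragraph{Quantum processes with memory.} At each step a device receives a register of qubits of total dimension $n_{\rm in}$ and returns one of dimension $n_{\rm out}$. It acts by a fixed channel $\Phi$ on the input and a hidden environment of dimension $D$. Letters are pairs $(P,P')$ of Pauli strings on the input and output, so $q=(n_{\rm in}n_{\rm out})^2$. In \eqref{eq:real}, $\beta$ is the initial state of the environment, $\alpha$ is the trace, and
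\[
B_{(P,P')}(X)=\tr_{\rm out}\bigl[(I\otimes P')\,\Phi(X\otimes P)\bigr]/n_{\rm in}.
\]
These maps act on Hermitian $D\times D$ matrices, so the rank is at most $D^2$. At each step, a run inputs a random vector from a product eigenbasis of $P$ and measures $P'$. It returns the product of all input eigenvalues and measurement outcomes.

Identify $g\in F_1$ with the map $X\mapsto\sum_{P,P'}g(P,P')\tr(PX)P'/n_{\rm out}$. An \emph{experiment} consists of a state $\rho$ on the input and an arbitrary ancilla, channels $\Lambda_i$ from output and ancilla to input and ancilla, and a final observable $M$ of operator norm at most $1$. Its value on $g_1\otimes\cdots\otimes g_\ell$ is
\[
\tr\bigl[M\,(g_\ell\otimes{\rm id})\Lambda_{\ell-1}\cdots\Lambda_1(g_1\otimes{\rm id})(\rho)\bigr],
\]
extended linearly to $F_\ell$. Its value on $f_\ell$ is the expectation of $M$ when the experiment is performed on the device. We let $\|g\|$ be the supremum of the absolute value over experiments. This is the \emph{strategy norm}~\cite{cdp,gutoski}.

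\paragraph{Finitely correlated states.} Take $n_{\rm in}=1$. Then $f_\ell$ is the $\ell$-site marginal of a state of a spin chain, and the norm is the trace norm. The finitely correlated states of~\cite{fnw} are the translation-invariant states of finite rank. Some cannot be generated by any finite-dimensional environment~\cite{flw}. Our results cover these too.

\subsection{What Short Runs Can Hide}\label{sec:coins}

Let $r=2k-1\le t$. Consider coins of bias $i/t$ with weights $2^{1-r}\binom ri$, for $0\le i\le r$. The even indices define one mixture of i.i.d.\ processes and the odd indices define another. Both are $k$-state HMMs. The difference of their probabilities on a word $w$ is $2^{1-r}$ times an $r$th finite difference, with spacing $1/t$, of a polynomial of degree $|w|$ and leading coefficient $\pm1$. The two laws therefore agree below length $r$, and their $L_1$ distance at length $r$ is $2\,r!\,t^{-r}$. Yet their probabilities of $t$ consecutive zeros differ by an amount that tends to $2^{1-r}(1-1/e)^r$ as $t\to\infty$. So a discrepancy can be amplified by a factor of order $t^{2k-1}$. We will see that this is the worst case.

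\section{Learning Finite-Rank Processes}

\subsection{The Algorithm}

The inputs are a rank bound $k\ge2$, a horizon $t\ge1$, an accuracy $\delta>0$, and estimates $\widetilde f(w)$ for $|w|<4k$. Set
\[
\omega=\frac1{200k^4q^2},\qquad Z=(10kqt)^4,\qquad K=Z^{25}.
\]
We have not optimized these constants. Let $\Gamma$ be the set of words of length less than $2k$, and let $e_\emptyset\in\R^\Gamma$ be the indicator of the empty word.

\paragraph{\textsc{Learn-Process}$(k,t,\delta)$}
\begin{enumerate}
\item For $u,v\in\Gamma$ and $\sigma\in\Sigma$, set
\[
\wh H[v,u]=\omega^{|u|+|v|}\widetilde f(uv),\qquad \wh H_\sigma[v,u]=\omega^{|u|+|v|}\widetilde f(u\sigma v).
\]
\item Compute the SVD of $\wh H$, with singular values $\wh s_1\ge\wh s_2\ge\cdots$.
\item Choose $\lambda\in\{\delta K^i: i=k,\dots,6k\}$ such that, for each $j=1,\dots,k$, fewer than $j$ of $\wh s_1,\dots,\wh s_k$ lie in $[\lambda K^{-j},\lambda K^j]$. Lemma~\ref{lem:cartan} shows that this is always possible.
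\item Let $r$ be the number of $\wh s_1,\dots,\wh s_k$ that exceed $\lambda$, and let $\wh U$ contain the first $r$ left singular vectors. Return
\[
\wh\beta=\wh U\tp\wh He_\emptyset,\qquad \wh\alpha=e_\emptyset\tp\wh U,\qquad \wh B_\sigma=\wh U\tp\wh H_\sigma(\wh U\tp\wh H)^+ .
\]
\end{enumerate}
Step 4 computes the observable representation of~\cite{hkz,sbg}, with stacked observations. Only the weights and the choice of $r$ differ from their algorithm.

\subsection{Inference in the Learned Representation}

The learned series is $\wh f(w)=\wh\alpha\wh B_w\wh\beta$, or zero if $r=0$. It can be evaluated with $O(k^2)$ operations per letter. In the quantum examples, $\wh f_t$ is a matrix product operator of bond dimension at most $k$. As with other spectral estimates, it need not be exactly positive or normalized.

\subsection{Theoretical Guarantees}

The first theorem shows that short tests control long ones.

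\begin{theorem}[Extrapolation]\label{thm:extra}
Let $f$ be a bounded series of rank at most $d$, where $d\ge2$. Suppose $|f(\tau_1\cdots\tau_\ell)|\le b$ for all $0\le\ell<d$ and all tests $\tau_1,\dots,\tau_\ell$ of length one. Then for every $t\ge0$,
\[
\|f_t\|\le4\bigl(50d^3(t+1)\bigr)^{d-1}\,b .
\]
\end{theorem}

The bound depends neither on $q$ nor on the value of $\sup_\ell\|f_\ell\|$. For two processes $f,g$ of rank at most $k$, it gives
\begin{equation}\label{eq:two}
\|f_t-g_t\|\le4\bigl(400k^3(t+1)\bigr)^{2k-1}\max_{\ell<2k}\|f_\ell-g_\ell\| .
\end{equation}
By Section~\ref{sec:coins}, the exponent $2k-1$ cannot be lowered.

Inequality \eqref{eq:two} says that any valid rank-$k$ model that fits the short runs is accurate. It does not find such a model, and it does not apply to a spectral estimate, which need not be bounded. Our main theorem closes this gap.

\begin{theorem}[Spectral learning]\label{thm:main}
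Let $f$ be a bounded series of rank at most $k$, and suppose $|\widetilde f(w)-f(w)|\le\delta/2$ for all $|w|<4k$. Then \textsc{Learn-Process}$(k,t,\delta)$ returns a representation of dimension at most $k$ with
\[
\|\wh f_\ell-f_\ell\|\le Z^{156k}\,\delta=(kqt)^{O(k)}\,\delta\qquad\text{for all }\ell\le t .
\]
\end{theorem}

\begin{corollary}\label{cor:samples}
For $0<\epsilon,\eta\le1/2$, every bounded series of rank at most $k$ can be learned to error $\epsilon$ at all lengths up to $t$, with probability at least $1-\eta$, from
\[
N=(kqt)^{O(k)}\,\epsilon^{-2}\log(1/\eta)
\]
nonadaptive runs of fewer than $4k$ steps. After averaging the data, the algorithm needs one SVD and $q^{O(k)}$ arithmetic operations. This applies to:
\begin{enumerate}
\item every finitely correlated state of rank at most $k$, in trace norm;
\item every quantum process with a $D$-dimensional environment, in strategy norm, with $k=D^2$;
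\item every RR-HMM or PSR of rank at most $k$, in total variation under all policies simultaneously.
\end{enumerate}
\end{corollary}

The reason for the rule in Step 3 is as follows. In coordinates supplied by the SVD, directions with very different singular values are weakly coupled. Truncation deletes only such weak couplings. However, a cluster of $j$ directions can amplify a perturbation by about $t^j$, so even a weak coupling to a large cluster may matter. Step 3 keeps larger clusters proportionally farther from the threshold, on a logarithmic scale. Lemma~\ref{lem:local} proves that this is enough. Asking instead for one gap wide enough to absorb the full amplification $t^{O(k)}$ would lead to an exponent of order $k^2$.

\subsection{Learning with a Misspecified Model}

Theorem~\ref{thm:main} is deterministic, so the errors in $\widetilde f$ may include bias. Suppose the data come from a process $p$ of arbitrary rank, and some bounded series $f$ of rank at most $k$ is within $\delta/4$ of $p$ on all words shorter than $4k$. Estimating these values of $p$ within $\delta/4$ gives
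\[
\|\wh f_t-p_t\|\le\|f_t-p_t\|+Z^{156k}\delta .
\]

\section{A Matching Lower Bound}

Our algorithm uses only short, nonadaptive, unentangled runs. More powerful experiments can improve its worst-case exponent by at most a constant factor.

\begin{theorem}\label{thm:lower}
Let $D\ge6$ be even, $j=D^2/4-1$, $t\ge D^2$ and $0<\epsilon\le5^{-j}/(2D)$. Consider quantum processes with a $D$-dimensional environment, $n_{\rm in}\le D^2$ and $n_{\rm out}=2$. Suppose a learner restarts the process at most $N$ times and, for every such process, estimates $f_t$ within $\epsilon$ in strategy norm with probability at least $2/3$. Then
\[
N\ge\frac1{72\epsilon^2}\Bigl(\frac t{13D^2}\Bigr)^{D^2/4-1}.
\]
This holds even if the learner uses adaptive coherent experiments of any length and keeps quantum memory between them.
\end{theorem}

With Corollary~\ref{cor:samples}, this determines the cost for this class as $t^{\Theta(D^2)}/\epsilon^2$ when $t\ge D^5$ and $\epsilon$ is as above. The hard instances have classical inputs and outputs. They are therefore also PSRs of rank at most $D^2$, and the exponent $\Theta(k)$ is necessary for PSRs as well.

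\section{Related Work}

\subsection{Spectral Learning and Model Reduction}

The estimator goes back to~\cite{hkz,bailly,sbg}. Kulesza, Rao and Singh~\cite{krs} showed that truncation can cause large errors. Kulesza, Jiang and Singh~\cite{kjs} used weighted Hankel matrices to bound a weighted loss, and Balle, Panangaden and Precup~\cite{bpp} studied truncation of weighted automata in $L_2$. Geometric weights are thus an existing idea. Our guarantee concerns the unweighted error at long horizons, given noisy data from a fixed window.

The coordinates in our proof are Moore's balanced coordinates~\cite{moore}. Balanced truncation preserves the stability of a linear time-invariant system~\cite{ps}, by an argument based on infinite-horizon Gramians. Here the Gramians come from short words and do not supply a Lyapunov function for the norm of interest. Our threshold is chosen by the covering argument used in Cartan's lemma on small values of polynomials~\cite{levin}.

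Theorem~\ref{thm:extra} is a quantitative form of the classical fact that short words decide the equivalence of automata~\cite{paz}. For a single matrix it resembles Tur\'an's inequalities for exponential sums~\cite{turan}. Its proof uses a Krylov iteration with a cutoff, as in staircase algorithms for controllability~\cite{paige}.

\subsection{Other Approaches to Classical Processes}

Mossel and Roch~\cite{mr} encoded noisy parity in an HMM with few states and time-varying parameters. In our sense the rank of their example grows with its length. Han, Jiang and Wu~\cite{hjw} predict arbitrary HMMs in time whose exponent depends on the numbers of both states and observations. Liu and Moitra~\cite{lm} learn low-rank distributions in fully polynomial time, using conditional queries. Guarantees for controlled systems such as~\cite{omle,cbm,gmr} assume observability or a related stability condition. Even-Dar, Kakade and Mansour~\cite{ekm} showed that planning in a \emph{known} model is exponential only in its rank.

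\subsection{Quantum States and Processes}

The closest work is that of Fanizza, Galke, Lumbreras, Rouz\'e and Winter~\cite{fanizza}. They analyze spectral reconstruction of finitely correlated states in trace norm. Their sample bound is $O(t^2)$, with a factor that depends on spectral properties of the unknown state. For well-conditioned states it is much smaller than ours, but it is not uniform over states of a given rank. Earlier reconstruction from marginals~\cite{baumgratz} requires an invertibility condition, and recent work on quantum processes with memory~\cite{lumbreras} assumes undercompleteness. Pure matrix product states can be learned by sequential disentangling~\cite{cramer}. Hypothesis selection~\cite{bo} handles general families of mixed states, but it uses collective measurements of the entire state and searches over a net of hypotheses.

\section{Discussion}

Small singular values do not prevent spectral learning of a time-homogeneous process. Once the truncation point is chosen correctly, the rank alone controls the exponent of the sample complexity. The proof uses only boundedness and Condition~\ref{con:norm}, which is why one argument covers classical and quantum systems.

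The result is a worst-case guarantee with large constants, and we report no experiments. Three questions remain. One is to find the best constant in the exponent of Theorem~\ref{thm:main}. Another is whether the exponent in Theorem~\ref{thm:lower} remains quadratic in $D$ when the input is a single qubit. The third is whether an exactly positive model can be found at the same computational cost.

\section{Appendix I: Proofs}

We first develop a perturbation bound valid for any norms satisfying Condition~\ref{con:norm}. It yields a lemma on almost invariant subspaces, which we use twice: to prove Theorem~\ref{thm:extra}, and to show that truncation at our threshold is stable. Estimation error enters last.

\subsection{Preliminaries}

\begin{lemma}\label{lem:examples}
The norms of Section~\ref{sec:model} satisfy Condition~\ref{con:norm}.
\end{lemma}
\begin{proof}
In the classical case, the continuation of a policy after any prefix is a policy. Summing first over suffixes gives (a). Tests are convex combinations of functionals that sum over the words consistent with a policy, with arbitrary signs. These functionals are closed under concatenation, which gives (b). Part (c) is immediate.

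In the quantum case, cut an experiment after the channel $\Lambda_\ell$. The first part turns $g\in F_\ell$ into a Hermitian operator of trace norm at most $\|g\|$. Write this operator as a combination of states whose coefficients have absolute sum at most $\|g\|$. Each state starts an experiment on $h$, which gives (a). Tests form the closed convex hull of experiments. Two experiments can be performed in succession, storing the final registers of the first and measuring the product of the two observables. This gives (b). A run with a one-letter setting is an experiment, so letters are tests. Finally, the indicator of $(P,P')$ maps a state $\rho$ to $(P'/n_{\rm out})\otimes\tr_{\rm in}[(P\otimes I)\rho]$, whose trace norm is at most $1$.
\end{proof}

We will work with operator-valued functions of words. Suppose $X$ assigns to each word of length $\ell$ a linear map between two fixed finite-dimensional normed spaces. For a vector $x$ and a functional $\varphi$ we have $\varphi Xx\in F_\ell$. Define
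\[
\|X\|=\max_{\text{tests }\tau}\|X(\tau)\|_{\rm op}=\max_{\|\varphi\|,\|x\|\le1}\|\varphi Xx\| .
\]
The product of such functions is $(YX)(uv)=Y(v)X(u)$. It is associative, and ordinary linear maps are the case $\ell=0$. A \emph{system} $A=(A_\sigma)_{\sigma\in\Sigma}$ is the case $\ell=1$ with equal domain and codomain. Thus $A^\ell(w)=A_w$. We call $A$ \emph{bounded} if $\sup_\ell\|A^\ell\|<\infty$. This property does not depend on the norm of the underlying space.

By Condition~\ref{con:norm}(c), the coefficients of a test of length one have absolute value at most $1$. Hence
\begin{equation}\label{eq:letters}
\|X\|\le q\max_\sigma\|X_\sigma\|_{\rm op}\qquad\text{when }\ell=1 .
\end{equation}

The system $B$ in a minimal realization of a bounded series is bounded. Indeed, each entry of $B^\ell(\tau)$ is a fixed linear combination of numbers $f(u\tau v)$, and $u\tau v$ is a test whenever $\tau$ is.

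\subsection{Perturbation Theory}

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors $x_i$ whose dual functionals $x_i^*$ also have norm $1$.

\begin{lemma}\label{lem:product}
If the intermediate space has dimension at most $d$, then $\|YX\|\le d\|Y\|\|X\|$.
\end{lemma}
\begin{proof}
In an Auerbach basis, $\varphi YXx=\sum_i(x_i^*Xx)\otimes(\varphi Yx_i)$. Apply Condition~\ref{con:norm}(a).
\end{proof}

For systems $A$ on $\cV$ and $A'$ on $\cV'$, and a linear map $J:\cV'\to\cV$, telescoping gives
\begin{equation}\label{eq:tele}
A^\ell J-J(A')^\ell=\sum_{i=0}^{\ell-1}A^{\ell-1-i}\,(AJ-JA')\,(A')^i .
\end{equation}

\begin{lemma}\label{lem:perturb}
Suppose both spaces have dimension at most $d$, $J$ is an isometric embedding, and $\|A^i\|\le G$ for $0\le i\le\ell$. Put $\zeta=d^2G\|AJ-JA'\|$. Then
\[
\|(A')^\ell\|\le G(1+\zeta)^\ell,\qquad\|A^\ell J-J(A')^\ell\|\le G\bigl((1+\zeta)^\ell-1\bigr).
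\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:product}, the right side of \eqref{eq:tele} has norm at most $\zeta\sum_{i<\ell}\|(A')^i\|$. So $\|(A')^\ell\|\le G+\zeta\sum_{i<\ell}\|(A')^i\|$. Both claims follow by induction.
\end{proof}

The next lemma finds a subspace that is cheaply generated by short products and almost contains a long orbit.

\begin{lemma}\label{lem:krylov}
Let $A$ be a system on a normed space of dimension at most $d$, with $\|A^\ell\|\le1$ for all $\ell$. Let $\|x\|=1$ and $T\ge1$. There is a subspace $\cW$, of some dimension $j$ with $1\le j\le d$, such that:
\begin{enumerate}
\item Every $y\in\cW$ is a linear combination of vectors $A(\tau_i)\cdots A(\tau_1)x$, with $0\le i<j$ and tests $\tau_1,\dots,\tau_i$ of length one, whose coefficients have absolute sum at most $(17d^3T)^{j-1}\|y\|$.
\item For every test $\tau$ of length $\ell\le T$, some $y\in\cW$ has $\|y\|\le2$ and $\|A^\ell(\tau)x-y\|\le1/2$.
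\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=1/(8d^3T)$. Start with $\cW=\R x$, which satisfies the first claim. Suppose there are a unit vector $w\in\cW$ and a test $\tau$ of length one such that $z=A(\tau)w$ has $\dist(z,\cW)>\nu$. Then add $z$ to the subspace. If $y=y'+cz$ with $y'$ in the old subspace, we have $|c|\le\|y\|/\nu$. Since $\|z\|\le1$, we also have $\|y'\|\le(1+1/\nu)\|y\|$. Expand $y'$ and $w$ using the first claim. The product length increases by at most one, and the coefficient bound by a factor at most $1+2/\nu\le17d^3T$. So the first claim is preserved.

The procedure stops at some dimension $j\le d$. Extend the dual functionals of an Auerbach basis of $\cW$ by the Hahn--Banach theorem. This gives a projection $P$ onto $\cW$ with $\|P\|\le d$, and therefore $\|(I-P)z\|\le2d\dist(z,\cW)$ for all $z$. Let $J$ be the inclusion of $\cW$ and $A'=PAJ$. The stopping rule gives $\|AJ-JA'\|\le2d\nu$. Lemma~\ref{lem:perturb} applies with $G=1$ and $\zeta\le1/(4T)$. Since $e^{1/4}<3/2$, the vector $y=(A')^\ell(\tau)x$ proves the second claim.
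\end{proof}

We also use the theorems of Weyl and Wedin~\cite{ss}. Let $H,\wh H$ be square matrices with singular values $s_a,\wh s_a$ and $\|\wh H-H\|_2\le\delta$. Then $|\wh s_a-s_a|\le\delta$ for all $a$. If $\wh s_r>s_{r+1}$, the orthogonal projections $\Pi,\wh\Pi$ onto their first $r$ left singular vectors satisfy
\begin{equation}\label{eq:wedin}
\|\wh\Pi-\Pi\|_2\le\delta/(\wh s_r-s_{r+1}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:extra}}

Assume $f\ne0$. Since $f$ is bounded and $d\ge2$, the ratio $\|f_\ell\|/(\ell+1)^{d-1}$ attains its maximum at some $\ell=T$. Put $\gamma=e^{-(d-1)/(T+1)}$. For every $\ell$,
\[
\|f_\ell\|\le\|f_T\|\Bigl(1+\frac{\ell-T}{T+1}\Bigr)^{d-1}\le\|f_T\|\,\gamma^{T-\ell}.
\]
Thus $T$ also maximizes $\gamma^\ell\|f_\ell\|$.

Take a minimal realization and give its state space the norm $\|x\|=\sup_\ell\gamma^\ell\|\alpha B^\ell x\|$. This is finite because $B$ is bounded, and positive for $x\ne0$ by minimality. We have $\|\alpha\|\le1$ and $\|\beta\|=\gamma^T\|f_T\|$. By Condition~\ref{con:norm}(b), the system $A=\gamma B$ has $\|A^\ell\|\le1$ for all $\ell$.

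Apply Lemma~\ref{lem:krylov} to $x=\beta/\|\beta\|$ with horizon $T+1$. Some test $\tau$ of length $T$ has $\alpha A^T(\tau)x=1$. By the second claim, some $y\in\cW$ has $\|y\|\le2$ and $\alpha y\ge1/2$. By the first claim,
\[
\frac12\le\alpha y\le2\bigl(17d^3(T+1)\bigr)^{d-1}\frac b{\gamma^T\|f_T\|}.
\]
Since $\gamma^T\ge e^{-(d-1)}$ and $17e<50$, we obtain $\|f_T\|/(T+1)^{d-1}\le4(50d^3)^{d-1}b$. By the choice of $T$, the same bound holds with any $t$ in place of $T$. \qed

\subsection{Supporting Lemmas}

From now on $k,t,\omega,Z,K$ are as in the algorithm, and
\[
\gamma=e^{-1/t},\qquad C=2/\omega .
\]
Note that $qC\le Z$. Fix a minimal realization of $f$, of dimension $m\le k$. We may assume $m\ge1$, since for $f=0$ the algorithm returns zero.

\subsubsection{Balanced Coordinates}

Let $H,H_\sigma$ be the matrices of Step 1 formed from the exact values of $f$. Let $O$ have rows $\omega^{|v|}\alpha B_v$ and let $R$ have columns $\omega^{|u|}B_u\beta$, for $u,v\in\Gamma$. Then $H=OR$ and $H_\sigma=OB_\sigma R$.

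\begin{lemma}\label{lem:shift}
The matrices $O$ and $R$ have rank $m$. For all columns $x$, rows $\varphi$ and letters $\sigma$,
\[
\|OB_\sigma x\|_2\le C\|Ox\|_2,\qquad\|\varphi B_\sigma R\|_2\le C\|\varphi R\|_2 .
\]
\end{lemma}
\begin{proof}
The series $g(w)=\alpha B_wx$ is bounded and has rank at most $k$. For $|w|<k$ we have $|g(w)|\le\omega^{1-k}\|Ox\|_2$. So Theorem~\ref{thm:extra} applies with $b=(q/\omega)^{k-1}\|Ox\|_2$. If $Ox=0$, it gives $g=0$, and minimality gives $x=0$. In general it gives
\[
|g(w)|\le4(150k^4q/\omega)^{k-1}\|Ox\|_2\qquad\text{for }|w|=2k .
\]
The entries of $OB_\sigma x$ are $\omega^{|v|}g(\sigma v)$. Those with $|v|\le2k-2$ have Euclidean norm at most $\|Ox\|_2/\omega$. Those with $|v|=2k-1$ have Euclidean norm at most
\[
q^k\omega^{2k-1}\cdot4(150k^4q/\omega)^{k-1}\|Ox\|_2=4q\omega\,(150k^4q^2\omega)^{k-1}\|Ox\|_2\le\|Ox\|_2 .
\]
This proves the claims about $O$. For $R$, use the same argument with $g(w)=\varphi B_w\beta$. The entries of $\varphi B_\sigma R$ are $\omega^{|u|}g(u\sigma)$.
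\end{proof}

It follows that $H$ has rank $m$. Write its thin SVD as $H=USV\tp$, with singular values $s_1\ge\cdots\ge s_m>0$. After a change of basis in the realization,
\[
O=US^{1/2},\qquad R=S^{1/2}V\tp .
\]
Lemma~\ref{lem:shift} says that $S^{1/2}B_\sigma S^{-1/2}$ and $S^{-1/2}B_\sigma S^{1/2}$ both have spectral norm at most $C$. By \eqref{eq:letters}, both conjugates of a product $B(\tau_i)\cdots B(\tau_1)$, for tests of length one, have spectral norm at most $Z^i$. Reading off their entries gives
\begin{equation}\label{eq:decay}
\bigl|[B(\tau_i)\cdots B(\tau_1)]_{ab}\bigr|\le Z^i\chi_{ab},\qquad\chi_{ab}=\min(s_a/s_b,\,s_b/s_a)^{1/2}.
\end{equation}

\subsubsection{The Threshold}

\begin{lemma}\label{lem:cartan}
A threshold as required in Step 3 always exists.
\end{lemma}
\begin{proof}
Consider the points $\log_K(\wh s_a/\delta)$ for $a\le k$ with $\wh s_a>0$, counted with multiplicity. Call an integer $i$ bad if some interval $[i-j,i+j]$, with $1\le j\le k$, contains at least $j$ points. Choose one such interval for each of the finitely many bad integers. Go through them by decreasing radius, keeping an interval if it is disjoint from those already kept. The kept radii sum to at most $k$. Every bad integer is within $2j$ of the center of a kept interval of some radius $j$. So there are at most $\sum(4j+1)\le5k$ bad integers, whereas Step 3 has $5k+1$ candidates.
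\end{proof}

Since $\sum_{u\in\Gamma}\omega^{2|u|}\le2$, the hypothesis of Theorem~\ref{thm:main} and the Frobenius norm give
\begin{equation}\label{eq:noise}
\|\wh H-H\|_2\le\delta,\qquad\|\wh H_\sigma-H_\sigma\|_2\le\delta .
\end{equation}
Recall that $\delta\le\lambda K^{-k}$. Weyl's theorem and the case $j=1$ of Step 3 show that $s_a,\wh s_a>\lambda$ for $a\le r$, and $s_a,\wh s_a\le\lambda/2$ for $a>r$. Here $s_a=0$ for $a>m$.

For $a\le m$, measure the distance from the threshold by
\[
\mu_a=\max(s_a/\lambda,\,\lambda/s_a)^{1/4}.
\]
If $\mu_a\le Z^{6j}$ with $1\le j\le k$, then $s_a\in[\lambda Z^{-24j},\lambda Z^{24j}]$, and so $\wh s_a\in[\lambda K^{-j},\lambda K^j]$. Therefore
\begin{equation}\label{eq:isolated}
\#\{a:\mu_a\le Z^{6j}\}<j\qquad\text{for }1\le j\le k .
\end{equation}
We always have $\chi_{ab}\le(\mu_b/\mu_a)^2$. When $s_a$ and $s_b$ are on opposite sides of $\lambda$, we have $\chi_{ab}=(\mu_a\mu_b)^{-2}$.

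\subsubsection{Stability of the Truncation}

In balanced coordinates, with standard basis $e_1,\dots,e_m$, define
\[
\|x\|_*=\sup_{\ell\ge0}\ \max_{\text{tests }\tau}\ \gamma^\ell\|B^\ell(\tau)x\|_\infty,\qquad G_a=\|e_a\|_* .
\]
Then $\|x\|_\infty\le\|x\|_*$, and $\|(\gamma B)^\ell\|_*\le1$ for all $\ell$ by Condition~\ref{con:norm}(b). The number $G_a$ measures how much the dynamics can amplify a perturbation of coordinate $a$. The following lemma is the main step of the proof. It says that coordinates near the threshold are amplified little.

\begin{lemma}\label{lem:local}
$G_a\le\mu_a$ for every $a$.
\end{lemma}
\begin{proof}
Choose $b$ to maximize $G_b/\mu_b$, and suppose that $G_b>\mu_b$.

We first locate the supremum that defines $G_b$. By Theorem~\ref{thm:extra} and \eqref{eq:decay}, for all $a$ and all $\ell\ge Z$,
\[
\|e_a\tp B^\ell e_b\|\le4\bigl(50k^3(\ell+1)Z\bigr)^{k-1}\le\ell^{3k}<e^{\ell/t}.
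\]
The last step uses $\ln\ell<\sqrt\ell$ and $3kt<\sqrt\ell$. Since $G_b\ge1$, the supremum is attained at a length less than $Z$.

Apply Lemma~\ref{lem:krylov} to the system $\gamma B$, the norm $\|\cdot\|_*$, the vector $x=e_b/G_b$ and the horizon $Z$. Let $\cW$ be the resulting subspace and $j$ its dimension. The first claim of that lemma, \eqref{eq:decay} and $17k^3\le Z$ give
\begin{equation}\label{eq:coords}
|y_a|\le Z^{3(j-1)}\,\chi_{ab}\,\|y\|_*/G_b\qquad\text{for all }y\in\cW\text{ and all }a .
\end{equation}
The second claim, applied to a test attaining $G_b$, gives $y\in\cW$ with $\|y\|_*\le2$ and $\|y\|_\infty\ge1/2$. Since $\chi_{ab}\le1$, it follows that
\begin{equation}\label{eq:gain}
\mu_b<G_b\le4Z^{3(j-1)} .
\end{equation}

By \eqref{eq:isolated}, fewer than $j=\dim\cW$ coordinates have $\mu_a\le Z^{6j}$. So some $y\in\cW$ with $\|y\|_*=1$ vanishes on all of them. Our choice of $b$ gives $G_a/G_b\le\mu_a/\mu_b$. Combining this with \eqref{eq:coords} and \eqref{eq:gain},
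\[
1\le\sum_a|y_a|G_a\le Z^{3(j-1)}\sum_{a:\,\mu_a>Z^{6j}}\Bigl(\frac{\mu_b}{\mu_a}\Bigr)^2\frac{\mu_a}{\mu_b}\le\frac{4k\,Z^{6(j-1)}}{Z^{6j}}<1 .
\]
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $P$ be the projection onto the first $r$ balanced coordinates. The system $\gamma^2BP$ is bounded.
\end{lemma}
\begin{proof}
Let $B'=PBP+(I-P)B(I-P)$. The nonzero entries of $B-B'$ join coordinates on opposite sides of $\lambda$. By \eqref{eq:isolated}, every $\mu_a$ exceeds $Z^6$. For a test $\tau$ of length one and $\|x\|_*\le1$, equation \eqref{eq:decay} and Lemma~\ref{lem:local} give
\[
\|(B-B')(\tau)x\|_*\le\sum_{a,b}G_a\,Z(\mu_a\mu_b)^{-2}\le k^2Z^{-17}.
\]
Apply Lemma~\ref{lem:perturb} to $\gamma B$ and $\gamma B'$, with $J=I$, $G=1$ and $\zeta\le k^4Z^{-17}\le1/t$. It gives $\|(\gamma B')^\ell\|_*\le\gamma^{-\ell}$ for all $\ell$, so $\gamma^2B'$ is bounded. Finally, $(BP)^\ell=B(B')^{\ell-1}P$ for $\ell\ge1$, and Lemma~\ref{lem:product} finishes the proof.
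\end{proof}

We now return to the space $\R^\Gamma$, which carries the Euclidean norm from here on. Define
\[
Y_\sigma=US^{1/2}B_\sigma S^{-1/2}U\tp,\qquad\bar Y_\sigma=VS^{-1/2}B_\sigma S^{1/2}V\tp,\qquad\Pi=UPU\tp .
\]
Then $\|Y_\sigma\|_2,\|\bar Y_\sigma\|_2\le C$, and
\begin{equation}\label{eq:intertwine}
Y_\sigma H=H_\sigma=H\bar Y_\sigma,\qquad f_\ell=e_\emptyset\tp H\bar Y^\ell e_\emptyset .
\end{equation}

\begin{lemma}\label{lem:euclid}
For $\ell\le t$, both $\|(Y\Pi)^\ell\|$ and $\|\bar Y^\ell\|$ are at most $Z^{2k}$.
\end{lemma}
\begin{proof}
Since $U$ and $V$ have orthonormal columns, it suffices to treat $A=S^{1/2}BPS^{-1/2}$ and $A=S^{-1/2}BS^{1/2}$ on Euclidean $\R^m$. In both cases $\|A\|\le Z$, as $P$ commutes with $S$. In both cases $\gamma^2A$ is bounded, by Lemma~\ref{lem:stable} and the boundedness of $B$ respectively. For unit $\varphi$ and $x$, apply Theorem~\ref{thm:extra} to the series $\varphi(\gamma^2A)^\ell x$, with $b=Z^{k-1}$. For $\ell\le t$ this gives
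\[
\|A^\ell\|\le4e^2\bigl(50k^3(t+1)Z\bigr)^{k-1}\le Z^{2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\wh U\wh S\wh V\tp$ be the rank-$r$ truncated SVD of $\wh H$, so that $(\wh U\tp\wh H)^+=\wh V\wh S^{-1}$. Define
\[
\wh\Pi=\wh U\wh U\tp,\qquad X_\sigma=\wh H_\sigma\wh V\wh S^{-1}\wh U\tp .
\]
These are zero if $r=0$. Since $\wh U\tp X_\sigma=\wh B_\sigma\wh U\tp$, the learned series is
\begin{equation}\label{eq:fhat}
\wh f_\ell=e_\emptyset\tp\wh\Pi X^\ell\wh He_\emptyset .
\end{equation}
By \eqref{eq:noise} and \eqref{eq:intertwine},
\begin{equation}\label{eq:resid}
\|\wh H_\sigma-Y_\sigma\wh H\|_2\le2C\delta,\qquad\|\wh H_\sigma-\wh H\bar Y_\sigma\|_2\le2C\delta .
\end{equation}
We will also use $|\Gamma|^2\le q^{4k}\le Z^k$.

\medskip\noindent\underline{First step: the learned system is stable.} We have
\[
X_\sigma-Y_\sigma\wh\Pi=(\wh H_\sigma-Y_\sigma\wh H)\wh V\wh S^{-1}\wh U\tp,
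\]
which has norm at most $2C\delta/\lambda$. By \eqref{eq:wedin}, $\|\wh\Pi-\Pi\|_2\le2\delta/\lambda$. Hence \eqref{eq:letters} gives
\[
\|X-Y\Pi\|\le4Z\delta/\lambda\le4Z^{1-25k}.
\]
Apply Lemma~\ref{lem:perturb} to $Y\Pi$ and $X$, with $J=I$. By Lemma~\ref{lem:euclid} we may take $G=Z^{2k}$, and then $\zeta\le4Z^{1-22k}\le1/t$. Therefore
\begin{equation}\label{eq:X}
\|X^\ell\|\le3Z^{2k}\qquad\text{for }\ell\le t .
\end{equation}

\noindent\underline{Second step: the one-step error is small.} Since $X_\sigma\wh H=\wh H_\sigma\wh V\wh V\tp$,
\[
X_\sigma\wh H-\wh H\bar Y_\sigma=(\wh H_\sigma-\wh H\bar Y_\sigma)-(\wh H_\sigma-Y_\sigma\wh H)(I-\wh V\wh V\tp)-Y_\sigma\wh H(I-\wh V\wh V\tp).
\]
By \eqref{eq:resid} and $\wh s_{r+1}\le\lambda$, this has norm at most $4C\delta+C\lambda\le2C\lambda$. Thus $\|X\wh H-\wh H\bar Y\|\le2Z\lambda$.

\medskip\noindent\underline{Third step: summing the errors.} Use \eqref{eq:tele} with $J=\wh H$. By Lemmas~\ref{lem:product} and~\ref{lem:euclid} and by \eqref{eq:X}, for $\ell\le t$,
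\[
\|X^\ell\wh H-\wh H\bar Y^\ell\|\le t\cdot Z^k\cdot3Z^{2k}\cdot2Z\lambda\cdot Z^{2k}=6tZ^{5k+1}\lambda .
\]
By \eqref{eq:intertwine} and \eqref{eq:fhat},
\[
\wh f_\ell-f_\ell=e_\emptyset\tp\wh\Pi\,(X^\ell\wh H-\wh H\bar Y^\ell)\,e_\emptyset+e_\emptyset\tp(\wh\Pi\wh H-H)\bar Y^\ell e_\emptyset .
\]
Since $\|\wh\Pi\wh H-H\|_2\le\wh s_{r+1}+\delta\le\lambda$ and $k\ge2$, we conclude that
\[
\|\wh f_\ell-f_\ell\|\le(6tZ^{5k+1}+Z^{2k})\lambda\le Z^{6k}\lambda\le Z^{6k}K^{6k}\delta=Z^{156k}\delta .
\]
This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Set $\delta=\epsilon Z^{-156k}$. There are at most $q^{4k}$ words shorter than $4k$. For each, average $\lceil8\delta^{-2}\ln(2q^{4k}/\eta)\rceil$ runs. By Hoeffding's inequality and a union bound, all averages are within $\delta/2$ of their means with probability at least $1-\eta$. Now apply Theorem~\ref{thm:main}. All matrices in the algorithm have at most $q^{2k}$ rows and columns.
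\end{proof}

\section{Appendix II: Proof of the Lower Bound}

We store a signal in the off-diagonal entries of the environment. To become visible it must pass through $j$ filters, each tuned to an unknown frequency.

\paragraph{Construction.} Let $h=D/2\ge3$, so that $j=h^2-1$. Let $L=\lfloor(t-1)/j\rfloor\ge t/(2j)$. Index a basis of the environment by two copies of $\mathbb Z_h$. For $i=uh+v$ with $0\le u,v<h$, let $a_i$ be the element $v$ of the first copy and $b_i$ the element $u+v$ of the second. The pairs $\{a_i,b_i\}$, for $0\le i\le j$, are distinct. Consecutive pairs are disjoint because $h\ge3$. The environment will always be in a state of the form
\[
\rho(z)=\frac1D\Bigl(I+\sum_{i=0}^j\bigl(z_i|a_i\rangle\langle b_i|+\bar z_i|b_i\rangle\langle a_i|\bigr)\Bigr).
\]
Positivity implies $|z_i|\le1$.

Fix $\theta\in[0,2\pi)^j$. The device measures its input in the computational basis and interprets the result as one of $2j+1$ commands. These fit in a register of qubits of dimension at most $D^2$. Unused values are interpreted as \textsc{read}.

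The command $(i,s)$, where $1\le i\le j$ and $s=\pm1$, has a constant output. It first measures the environment and discards the result, using the projections onto pair $i-1$, onto pair $i$, and onto each remaining basis vector. Then it does one of two things:
\begin{itemize}
\item With probability $1-1/L$, it multiplies $|a_i\rangle$ by $e^{\mathrm i\theta_i}$.
\item With probability $1/L$, it dephases pair $i$, exchanges $a_{i-1}$ with $a_i$ and $b_{i-1}$ with $b_i$, and multiplies $|a_i\rangle$ by $s$.
\end{itemize}
This is a quantum channel. It performs the simultaneous update
\begin{equation}\label{eq:update}
z_i\leftarrow(1-1/L)e^{\mathrm i\theta_i}z_i+sz_{i-1}/L,\qquad z_{i-1}\leftarrow(1-1/L)z_{i-1},
\end{equation}
and sets all other coordinates of $z$ to zero.

The command \textsc{read} performs the measurement with effects $(I\pm\kappa M)/2$, where
\[
M=|a_j\rangle\langle b_j|+|b_j\rangle\langle a_j|,\qquad\kappa=2D\epsilon5^j\le1 .
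\]
It outputs the sign and resets the environment to $I/D$. The sign has mean $4\epsilon5^j\operatorname{Re}z_j$, whose absolute value is at most $2/D\le1/3$.

The process $f^\theta$ starts with $z_0=\xi\in\{1,\mathrm i\}$, chosen below, and all other coordinates zero. The process $f^{\rm null}$ starts with $z=0$, so all its readings are fair signs.

\paragraph{The processes are far apart.} For $i=1,\dots,j$ in order, issue $L$ commands $(i,s_1),\dots,(i,s_L)$. By \eqref{eq:update}, the value of $z_i$ after this block is the value of $z_{i-1}$ before it, multiplied by
\[
\frac{(1-1/L)^{L-1}}L\sum_{l=1}^Ls_le^{\mathrm i\theta_i(L-l)} .
\]
The average of $|\cos|$ is $2/\pi$, so some choice of signs gives the sum modulus at least $2L/\pi$. The multiplier then has modulus at least $2/(\pi e)>1/5$. Thus we can reach $|z_j|\ge5^{-j}$ in $jL\le t-1$ steps. Choose $\xi$ so that $|\operatorname{Re}z_j|\ge5^{-j}/\sqrt2$. A \textsc{read} now shows that
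\begin{equation}\label{eq:far}
\|f^\theta_t-f^{\rm null}_t\|>2\epsilon\qquad\text{for every }\theta .
\end{equation}

\paragraph{Each run reveals little.} Fix any sequence of commands preceding the first \textsc{read} of a run. Expanding \eqref{eq:update} writes $z_j$ as a sum over times $l_1<\cdots<l_j$, where the signal moves from $z_{i-1}$ to $z_i$ at time $l_i$ under a command of type $i$. Let $l_{j+1}$ be the time of the \textsc{read}, and let $n_i$ count the commands of type $i$ strictly between $l_i$ and $l_{i+1}$. The corresponding term is
\[
\xi\,c\,e^{\mathrm i\sum_in_i\theta_i},\qquad|c|\le L^{-j}(1-1/L)^{\sum_in_i},
\]
where $c$ does not depend on $\theta$. The vector $(n_1,\dots,n_j)$ determines $l_j$, then $l_{j-1}$, and so on. Distinct terms therefore have distinct frequencies. The modulus $|z_j|$ does not depend on $\xi$, and Parseval's identity for uniform $\theta$ gives
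\begin{equation}\label{eq:parseval}
\mathbb E_\theta|z_j|^2\le L^{-2j}\Bigl(\sum_{n\ge0}(1-1/L)^{2n}\Bigr)^j\le L^{-j}.
\end{equation}

\paragraph{Conclusion.} We may tell the learner which commands the device measured. Given the classical transcript of commands and outputs, the learner's quantum state does not depend on the process. The learner therefore acts as a randomized classical strategy. Let $\mathbb P_\theta$ and $\mathbb P_{\rm null}$ be the laws of the transcript together with the final estimate.

By \eqref{eq:far}, a successful learner makes the total variation distance between these laws at least $1/3$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_{\rm null}\|\mathbb P_\theta)\ge2/9$ for every $\theta$.

In the chain rule for this divergence, only the first \textsc{read} of each run contributes. A reading of mean $x$, with $|x|\le1/3$, contributes $-\frac12\ln(1-x^2)\le x^2$. Hence
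\[
\frac29\le16\epsilon^225^j\ \mathbb E_{\rm null}\sum_{\text{first reads}}|z_j|^2 .
\]
Under $\mathbb P_{\rm null}$ the law of the commands does not depend on $\theta$. Averaging over $\theta$ and using \eqref{eq:parseval} gives $2/9\le16N\epsilon^2(25/L)^j$. Since $L/25\ge t/(50j)\ge t/(13D^2)$, Theorem~\ref{thm:lower} follows. \qed

\end{document}
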